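\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Optimal Depth Separation for Neural Network Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a three-layer ReLU network of unit path-norm separates two distributions on the unit ball of $\R^d$ by $\eps$ in expectation. We determine how small the best two-layer gap can then be: it is $\exp(-\Theta(\eps^{-2/3}))$ for $\eps\ge d^{-3/2}$, and $e^{O(d)}(\eps d^{3/2})^{d/2+O(1)}$ for $\eps\le d^{-3/2}$. In particular, the largest three-layer gap compatible with an exponentially small two-layer gap has order exactly $d^{-3/2}$. At the previously known gap $d^{-2}$, the optimal two-layer gap is $d^{-d/4}e^{O(d)}$. We also show that no fixed number of layers improves the exponent $2/3$, and that in fixed dimension the answer is $\Theta(\eps^{(d+1)/2})$ at every depth from three on.
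\end{abstract}

\section{Introduction}
A Wasserstein generative adversarial network \cite{ACB} compares a data distribution $\mu$ with a generated distribution $\nu$ through the largest \emph{gap} $|\E_\mu F-\E_\nu F|$ achieved by a \emph{discriminator} network $F$ with bounded weights. Domingo-Enrich \cite{DE} proved that the depth of $F$ matters. He exhibited a pair of distributions on $\R^d$ for which a three-layer ReLU network of unit path-norm and width $O(d)$ has gap $\Omega(d^{-2})$, whereas all two-layer networks of unit path-norm have gap $O(d^2\,0.77^d)$. Here we ask for the extremal form of this phenomenon: \emph{how large can the advantage of a deep discriminator over a shallow one be?}

Most work on depth separation concerns function approximation. Eldan and Shamir \cite{ES} and Daniely \cite{Dan} proved exponential lower bounds on the width of two-layer networks. Parkinson et al.\ \cite{POWSS} turned Daniely's bound into one on norms. By duality, this yields pairs with three-layer gap $1/\mathrm{poly}(d)$ and two-layer gap $2^{-\Omega(d\log d)}$, with no sharp exponents. Safran, Eldan and Shamir \cite{SES} pointed out that accuracy, radius and dimension have to be tracked together. For Lipschitz targets, there are now separations at constant accuracy on the unit ball \cite{SRV}, sharp radii for product distributions \cite{ZR}, and separations between all adjacent depths on large domains \cite{Saf}. These works normalize the Lipschitz constant of the deep network, which may be far smaller than its path-norm. In fixed dimension, Maiale \cite{Mai} proves polynomial separations under a norm constraint.

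Less is known in the converse direction. Venturi et al.\ \cite{VJOB} approximate three-layer networks with $\ell^1$-bounded weights on bounded domains by two-layer networks of size $\exp(O(\eps^{-3}\log(p/\eps)))$, where $p$ is the width of the first layer. In fixed dimension, the shallow approximation rates for Lipschitz functions \cite{Bach,YZ} show that a deep gap $\eps$ forces a two-layer gap $\Omega(\eps^{(d+3)/2})$.

We give a new construction (Section~\ref{sec:sep}) and a matching converse (Section~\ref{sec:opt}). Some normalization of the inputs is needed, because dilating the distributions dilates the gaps. We work on the unit ball.

\begin{theorem}[Informal]\label{thm:inf1}
Consider all pairs of distributions on the unit ball of $\R^d$, $d\geq 2$, whose three-layer gap is at least $\eps$, where $\eps$ is below an absolute constant. The infimum of their two-layer gaps is
\[
\exp\big(-\Theta(\eps^{-2/3})\big)\quad\text{if }\eps\ge d^{-3/2},
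\qquad\qquad
e^{O(d)}\,(\eps d^{3/2})^{d/2+O(1)}\quad\text{if }\eps\le d^{-3/2}.
\]
\end{theorem}

This improves both halves of the separation in \cite{DE}. For any fixed $\kappa\in(0,1)$, a three-layer network of width $O(d)$ has gap $\Omega(d^{-3/2})$ on a pair whose two-layer gap is at most $\kappa^d$, and the order $d^{-3/2}$ cannot be increased on the unit ball. If the three-layer gap is only required to be $d^{-2}$, the two-layer gap drops to $d^{-d/4}e^{O(d)}$, and the constant $1/4$ is optimal.

Our second result (Section~\ref{sec:deep}) is that further layers add little to the separation from two layers.

\begin{theorem}[Informal]\label{thm:inf2}
At any fixed depth, a gap $\eps$ forces a two-layer gap of at least $\exp(-\eps^{-2/3}\mathrm{polylog}(1/\eps))$, whatever the dimension. In any fixed dimension $d\ge2$, the infimum of the two-layer gaps is $\Theta(\eps^{(d+1)/2})$, uniformly over all depths $L\ge3$.
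\end{theorem}

\section{Framework}\label{sec:frame}
\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\R^d$, $\mathcal P(B)$ for the probability measures on $B$, and $\sigma(u)=\max\{u,0\}$. The product $z\cdot w$ is bilinear, also for complex vectors. For a positive semidefinite matrix $\Sigma$, put $|z|_\Sigma^2=\bar z\cdot\Sigma z$. The Fourier transform of a finite measure is $\hat\rho(\xi)=\int e^{i\xi\cdot x}\,d\rho(x)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and subscripts indicate dependence on parameters.

\paragraph{Neural networks and path-norms.} Let $\cN_1$ consist of the functions $\theta\cdot x-b$ with $|\theta|\le1$ and $b\in\R$. Define
\[
\cN_{L+1}=\Big\{w_0+\sum_{j=1}^m w_j\,\sigma(f_j)\ :\ m\ge1,\ f_j\in\cN_L,\ w_0\in\R,\ \sum_{j=1}^m|w_j|\le1\Big\}.
\]
By homogeneity of $\sigma$, the class $\cN_L$ consists of the $L$-layer networks whose path-norm without bias is at most one. The three-layer class $\mathcal F_{3L}$ of \cite{DE} also charges the biases. It contains the networks $w_0+\sum_iw_i\sigma(W_{i0}+\sum_jW_{ij}\sigma(\theta_j\cdot x-b_j))$ with
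\[
\mathrm{PN}_b=|w_0|+\sum_i|w_i|\Big(|W_{i0}|+\sum_j|W_{ij}|\,|(\theta_j,b_j)|\Big)\le1,
\]
so $\mathcal F_{3L}\subseteq\cN_3$.

\begin{lemma}\label{lem:structure}
Associate to $\theta\cdot x-b$ the matrix $\theta\theta^\top$, and to $F=w_0+\sum_jw_j\sigma(f_j)$ the matrix $\Sigma_F=\sum_j|w_j|\Sigma_{f_j}$. Every $F\in\cN_L$ satisfies $\tr\Sigma_F\le1$ and $|F(x)-F(y)|\le|x-y|_{\Sigma_F}$. Moreover, $F$ is a difference of two convex $1$-Lipschitz functions on $\R^d$.
\end{lemma}

\paragraph{Integral probability metrics.} Let $D_L(\mu,\nu)=\sup_{F\in\cN_L}|\E_\mu F-\E_\nu F|$, and let $D_3^b\le D_3$ be the same supremum over $\mathcal F_{3L}$. The two metrics compared in \cite{DE} are $D_3^b$ and
\[
D_2(\mu,\nu)=\sup_{|\theta|=1,\ b\in\R}\Big|\int\sigma(\theta\cdot x-b)\,d(\mu-\nu)(x)\Big|.
\]
None of these metrics changes when $\R^d$ is embedded as a coordinate subspace of a larger space. Our object of study is
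\[
\omega_{d,L}(\eps)=\inf\{D_2(\mu,\nu)\ :\ \mu,\nu\in\mathcal P(B),\ D_L(\mu,\nu)\ge\eps\}.
\]
The converse results use the smallness of $D_2$ only through the next lemma. Both lemmas are proved in Appendix~\ref{app:frame}.

\begin{lemma}\label{lem:ridge}
Let $\mu,\nu\in\mathcal P(B)$, $\rho=\mu-\nu$ and $\delta=D_2(\mu,\nu)$. For complex-valued $h\in C^2(\R)$, $|\theta|=1$ and $a,\xi\in\R^d$,
\begin{align}
\Big|\int h(\theta\cdot x)\,d\rho\Big|&\le\delta\Big(|h'(-1)|+\int_{-1}^1|h''|\Big),\label{eq:ridge}\\
|\hat\rho(\xi)|&\le2\delta(1+|\xi|)^2,\label{eq:fourier}\\
\Big|\int e^{(a+i\xi)\cdot x}\,d\rho\Big|&\le4\delta(1+|a|+|\xi|)^2e^{|a|}.\label{eq:laplace}
\end{align}
\end{lemma}

\section{Separation between three-layer and two-layer discriminators}\label{sec:sep}
\paragraph{The pair $(\mu_d,\nu_d)$.} Both measures lie close to the graph of a convex two-layer network, and they differ only in the law of the height above the graph. The two height laws have many equal moments but different expectations of $\sigma$. Such laws are a familiar tool in minimax lower bounds \cite{LNS,CL}, and we use an explicit version.

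\begin{lemma}\label{lem:heights}
For every $d\ge2$ there are random variables $S^+,S^-\in[-d,d]$ with the same moments up to order $d$ and with $\E\sigma(S^+)-\E\sigma(S^-)\ge1/(4\pi)$. They satisfy
\[
|\E e^{i\tau S^+}-\E e^{i\tau S^-}|\le2\min\{1,e^d|\tau|^{d+1}\}.
\]
\end{lemma}

Fix $d\ge2$ and $0<\eps\le d^{-3/2}/80$. Put
\[
\eta=40\eps,\qquad\lambda=\eta d^{3/2}\le\tfrac12,\qquad a=\frac1{2\sqrt d},\qquad m=\lceil\lambda^{-1/2}\rceil,
\]
\[
q(t)=\frac1m\sum_{j=0}^{m-1}\sigma\Big(t-\frac{ja}m\Big),\qquad g(u)=\frac1d\sum_{i=1}^{d-1}q(u_i).
\]
Let $U$ be uniform on $[0,a]^{d-1}$ and independent of $S^\pm$. We define $\mu_d$ and $\nu_d$ as the laws of $X^+$ and $X^-$, where
\[
X^\pm=\big(U,\ g(U)+\eta S^\pm\big).
\]
Since $|U|\le1/2$ and $|X^\pm_d|\le a+\eta d\le d^{-1/2}$, both measures are supported in $B$.

\subsection{Upper bound for two-layer discriminators}
As in \cite{DE,VJOB}, the gain comes from a Fourier transform that factorizes over the coordinates. For $\rho=\mu_d-\nu_d$, independence gives
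\begin{equation}\label{eq:factor}
\hat\rho(\xi)=\big(\E e^{i\eta\xi_dS^+}-\E e^{i\eta\xi_dS^-}\big)\prod_{l=1}^{d-1}\E e^{i(\xi_lU_l+\xi_dq(U_l)/d)}.
\end{equation}
The first factor is small when $|\xi_d|$ is small. For larger $|\xi_d|$, the convexity of $q$ makes every other factor small, by the following van der Corput estimate. Lemmas~\ref{lem:heights} and~\ref{lem:vdc} are proved in Appendix~\ref{app:sep}.

\begin{lemma}\label{lem:vdc}
If $\tau=\eta|\xi_d|>0$, then $|\E e^{i(\xi_lU_l+\xi_dq(U_l)/d)}|\le9\sqrt\lambda\,\max\{1,\tau^{-1/2}\}$ for every $\xi_l\in\R$.
\end{lemma}

\begin{proposition}\label{prop:two}
With $A_0=24000$, we have $D_2(\mu_d,\nu_d)\le(A_0\,\eps d^{3/2})^{(d+1)/2}$.
\end{proposition}
\begin{proof}
The measure $\rho$ annihilates affine functions, and
\begin{equation}\label{eq:relu}
\sigma(u)=\frac u2+\frac1\pi\int_0^\infty\frac{1-\cos tu}{t^2}\,dt.
\end{equation}
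Hence $|\int\sigma(\theta\cdot x-b)\,d\rho|\le\frac1\pi\int_0^\infty|\hat\rho(t\theta)|\,t^{-2}dt$. By \eqref{eq:factor}, this vanishes when $\theta_d=0$. Otherwise we substitute $\tau=\eta|\theta_d|t$ and apply Lemmas~\ref{lem:heights} and~\ref{lem:vdc}, which gives the bound
\[
\frac{2\eta}\pi(81\lambda)^{\frac{d-1}2}\Big(e^d\int_0^1\tau^{\frac{d-1}2}d\tau+\int_1^\infty\frac{d\tau}{\tau^2}\Big)\le\frac{4e\eta}\pi(81e^2\lambda)^{\frac{d-1}2}\le(600\lambda)^{\frac{d+1}2}.\qedhere
\]
\end{proof}

\subsection{Lower bound for three-layer discriminators}
\begin{proposition}\label{prop:three}
The network $F(x)=\frac13\sigma\big(\sigma(x_d)-g(x_1,\dots,x_{d-1})\big)$ has hidden widths $(d-1)m+1$ and $1$. It belongs to $\mathcal F_{3L}$ and to every $\cN_L$ with $L\ge3$, and $\E_{\mu_d}F-\E_{\nu_d}F\ge\eps$.
\end{proposition}
\begin{proof}
We have $\mathrm{PN}_b\le(1+\sqrt{1+a^2})/3\le1$. Layers can be added at no cost because $F=\sigma(F)$. Since $g\ge0$, we also have $F(x)=\frac13\sigma(x_d-g)$. Thus $F(X^\pm)=\frac\eta3\sigma(S^\pm)$, and the gap is at least $\eta/(12\pi)\ge\eps$.
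\end{proof}

For $\kappa\in(0,1)$, the choice $\eps=\kappa^2d^{-3/2}/A_0$ gives $D_2(\mu_d,\nu_d)\le\kappa^{d+1}$ with a discriminator of width $O(d/\kappa)$. This is the example announced in the introduction.

\section{Optimality of the separation}\label{sec:opt}
From now on $\mu,\nu\in\mathcal P(B)$ are arbitrary, $\rho=\mu-\nu$ and $\delta=D_2(\mu,\nu)$. To bound $D_3$, it suffices to bound $|\int\sigma(g)\,d\rho|$ for
\[
g(x)=w_0+\sum_jw_j\sigma(\theta_j\cdot x-b_j),\qquad|\theta_j|\le1,\qquad\sum_j|w_j|=1.
\]
A natural approach, taken in \cite{VJOB}, is to replace the outer activation by a polynomial. At accuracy $\eps$ this requires degree $1/\eps$. We first localize along the top $k$ eigenvectors of $\Sigma_g$, at a cost $e^{O(k)}$. After that, $g$ varies by only about $k^{-1/2}$, so degree $k^{-1/2}/\eps$ is enough. The two costs balance at $k=\eps^{-2/3}$.

\paragraph{The window.} Fix an integer $2\le k\le d$ and $0<\lambda\le1$. Set
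\[
s=\lambda/\sqrt k,\qquad\eta=s/k=\lambda k^{-3/2}.
\]
Let $\Sigma$ be positive semidefinite with $\tr\Sigma\le1$; in this section, $\Sigma=\Sigma_g$. Let $V$ be spanned by $k$ top eigenvectors of $\Sigma$, let $P$ be the orthogonal projection onto $V$, and put $Q=I-P$ and $\Omega=\{y\in V:|y|\le4\}$. Let $Y$ be the centered Gaussian vector in $V$ with covariance $s^2(I+k\Sigma)^{-1}|_V$, and let $\gamma$ be its density on $V$. Let $G$ be an independent standard complex Gaussian vector in $V^\perp+iV^\perp$, so that the real and imaginary parts of its coordinates are independent with variance $1/2$. If $k=d$, then $G=0$.

\begin{lemma}\label{lem:window}
\begin{enumerate}
\item[(i)] $\vol(\Omega)\,\|\gamma\|_\infty\le(32e)^{k/2}\lambda^{-k}$.
\item[(ii)] A centered Gaussian vector in $V$ with covariance at most $2s^2I$ has norm greater than $3$ with probability at most $48\eta^2$.
\item[(iii)] $\E\exp\big(\frac k4|Y/s+G|_\Sigma^2\big)\le e^{k/2}$.
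\end{enumerate}
\end{lemma}

\paragraph{Powers of the inner network.} Let $\tilde\mu,\tilde\nu,\tilde\rho$ be the convolutions of $\mu,\nu,\rho$ with the Gaussian law $N(0,\eta^2I)$ on $\R^d$. For $n\ge0$, define
\[
I_n=\int_\Omega\Big|\int\gamma(Px-y)\,\big(g(x)-g(y)\big)^n\,d\tilde\rho(x)\Big|\,dy.
\]
The next lemma is the main estimate. It is proved, together with Lemma~\ref{lem:window}, in Appendix~\ref{app:opt}.

\begin{lemma}\label{lem:powers}
If $\lambda=1$ or $k=d$, then for every $n\ge0$,
\[
I_n\le C^k\lambda^{-k/2}\eta^{-2}\delta\,(36s)^n\,\E\big(1+|Y/s+G|_\Sigma^2\big)^n.
\]
\end{lemma}

\begin{proposition}\label{prop:converse}
There is an absolute constant $C_0\ge1$ such that, if $\lambda=1$ or $k=d$,
\[
D_3(\mu,\nu)\le C_0\,\eta+C_0^k\lambda^{-k/2}\eta^{-2}D_2(\mu,\nu).
\]
\end{proposition}
\begin{proof}
We modify $\int\sigma(g)\,d\rho$ three times, each time by at most $C\eta$.

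First, we replace $\rho$ by $\tilde\rho$. By Lemma~\ref{lem:structure}, the change is at most $2\eta\sqrt{\tr\Sigma}\le2\eta$.

Second, put $T=1/(144\eta)$ and let $\phi_0$ be the right side of \eqref{eq:relu} with the integral restricted to $[0,T]$. It is entire, and $|\sigma-\phi_0|\le2/(\pi T)$ on $\R$. Since $\tilde\rho$ has total mass zero, we may replace $\sigma$ by $\phi=\phi_0-\phi_0(g(0))$. On $\R$ we have $|\phi'|\le2$, as the sine integral is bounded by $2$, and $|\phi^{(n)}|\le T^{n-1}$ for $n\ge2$. In particular $|\phi(g(x))|\le2|x|_\Sigma$. Because $T\ge1/144$, it follows that
\begin{equation}\label{eq:taylor}
|\phi^{(n)}(g(y))|\le CT^n\qquad(y\in\Omega,\ n\ge0).
\end{equation}

Third, we insert the factor $\chi(x)=\int_\Omega\gamma(Px-y)\,dy=\mathbb P(|Px-Y|\le4)$. Lemma~\ref{lem:window}(ii) gives $\int(1-\chi)\,d\tilde\mu\le48\eta^2$, while $\int\phi(g)^2d\tilde\mu\le4(1+\eta^2)$. The same holds for $\tilde\nu$. By the Cauchy--Schwarz inequality, the change is at most $C\eta$.

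It remains to bound $\int_\Omega\int\gamma(Px-y)\,\phi(g(x))\,d\tilde\rho(x)\,dy$. We expand $\phi$ in its Taylor series at $g(y)$. By \eqref{eq:taylor} the series is dominated by $Ce^{T|x-y|}$, so it can be integrated term by term. Since $36sT=k/4$, Lemma~\ref{lem:powers} bounds the result by
\[
C\sum_{n\ge0}\frac{T^nI_n}{n!}\le C^k\lambda^{-k/2}\eta^{-2}\delta\ \E\exp\Big(\frac k4\big(1+|Y/s+G|_\Sigma^2\big)\Big).
\]
The last expectation is at most $e^{3k/4}$ by Lemma~\ref{lem:window}(iii).
\end{proof}

The precise form of Theorem~\ref{thm:inf1} follows.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that for all $d\ge2$ and $0<\eps\le\eps_0$,
\begin{align}
\exp(-C\eps^{-2/3})&\le\omega_{d,3}(\eps)\le\exp(-c\,\eps^{-2/3})&&\text{if }\eps\ge d^{-3/2},\label{eq:maina}\\
(c\,\eps d^{3/2})^{d/2+3}&\le\omega_{d,3}(\eps)\le\min\big\{(C\eps d^{3/2})^{(d+1)/2},\,e^{-cd}\big\}&&\text{if }\eps\le d^{-3/2}.\label{eq:mainb}
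\end{align}
The same bounds hold if $D_3^b$ replaces $D_3$ in the definition of $\omega_{d,3}$. The upper bounds also hold for $\omega_{d,L}$, for every $L\ge3$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $k_*=(e^2A_0\eps)^{-2/3}$, and choose $\eps_0$ so that $k_*\ge2$. We apply Propositions~\ref{prop:two} and~\ref{prop:three} in dimension $k=\min\{d,\lfloor k_*\rfloor\}$ and embed the pair in $\R^d$. This gives
\[
\omega_{d,L}(\eps)\le e^{-k-1}\le e^{-\min\{d,k_*\}},
\]
which proves the upper bound in \eqref{eq:maina} and the bound $e^{-cd}$ in \eqref{eq:mainb}. The same propositions in dimension $d$ give
\begin{equation}\label{eq:upper}
\omega_{d,L}(\eps)\le(A_0\,\eps d^{3/2})^{(d+1)/2}
\end{equation}
when $A_0\eps d^{3/2}\le1$. Otherwise \eqref{eq:upper} follows from $\omega_{d,L}(\eps)\le1$.

\emph{Lower bounds.} Suppose that $D_3(\mu,\nu)\ge\eps$, and put $\eta_0=\eps/(2C_0)$. Whenever Proposition~\ref{prop:converse} applies with $\eta\le\eta_0$, it gives
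\[
\delta\ge\tfrac\eps2\,C_0^{-k}\lambda^{k/2}\eta^2.
\]
For \eqref{eq:maina}, take $\lambda=1$ and $k=\lceil\eta_0^{-2/3}\rceil$, enlarging the ambient dimension if $d<k$. For \eqref{eq:mainb}, take $k=d$ and $\lambda=\eta_0d^{3/2}$, which gives $\delta\ge C_0^{1-d}d^{-9/2}\lambda^{d/2+3}$.

The claim about $D_3^b$ holds because $D_3^b\le D_3$ and the discriminator of Proposition~\ref{prop:three} lies in $\mathcal F_{3L}$.
\end{proof}

\section{Separation between deeper and two-layer discriminators}\label{sec:deep}
The two theorems of this section make up Theorem~\ref{thm:inf2}. Their auxiliary results are proved in Appendix~\ref{app:deep}.

\paragraph{Fixed depth and arbitrary dimension.} Let $\cA$ be the space of functions $p(x)=\int e^{i\xi\cdot x}\,dm(\xi)$, where $m$ is a complex measure with
\[
\|p\|_\cA=\int(1+|\xi|)^2\,d|m|(\xi)<\infty.
\]
This norm is submultiplicative, dominates $\sup|p|$, and does not increase on taking real parts. By \eqref{eq:fourier}, $|\int p\,d\rho|\le2\delta\|p\|_\cA$.

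Composing polynomial approximations layer by layer would multiply their degrees. We avoid this by telescoping over accuracies, an idea borrowed from multilevel Monte Carlo \cite{Giles}.

\begin{lemma}\label{lem:local}
Let $k\ge2$, $s=k^{-1/2}$ and $|y|\le4$. For all $F\in\cN_L$ and $N\ge1$ there is a real $p\in\cA$ with $\log\|p\|_\cA\le C_LN\log^{2L-1}(kN)$ and
\[
|F(x)-F(y)-p(x)|\le\frac{s+|x-y|_{\Sigma_F}}N\qquad(x\in B).
\]
\end{lemma}

\begin{theorem}\label{thm:depth}
For all $L\ge3$, $d\ge2$ and $0<\eps\le\eps_0$,
\[
\omega_{d,L}(\eps)\ge\exp\big(-C_L\,\eps^{-2/3}\log^{2L-1}(1/\eps)\big).
\]
\end{theorem}
\begin{proof}
Fix $k\ge2$; we may assume that $d\ge k$. Let $F\in\cN_L$ with $F(0)=0$. We use the window of Section~\ref{sec:opt} with $\Sigma=\Sigma_F$ and $\lambda=1$. By Lemma~\ref{lem:window}(ii),
\[
\Big|\int F\,d\rho\Big|\le Ck^{-3}+\int_\Omega\Big|\int\gamma(Px-y)F(x)\,d\rho(x)\Big|\,dy.
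\]
The function $\gamma/\|\gamma\|_\infty$ is the characteristic function of a Gaussian vector whose covariance has trace at most $2k^2$. Hence $\|\gamma(P\,\cdot-y)\|_\cA\le Ck^2\|\gamma\|_\infty$. For each $y$, Lemma~\ref{lem:local} with $N=k$ therefore bounds the inner integral by
\[
\delta\,\|\gamma\|_\infty\exp(C_Lk\log^{2L-1}k)+\frac1k\int\gamma(Px-y)\,(s+|x-y|_\Sigma)\,d(\mu+\nu)(x).
\]
For $x\in B$ we have $\int_V\gamma(Px-y)|x-y|_\Sigma\,dy\le\E|Y|_\Sigma+|Qx|_\Sigma\le2s$, because the eigenvalues of $\Sigma$ on $V^\perp$ are at most $1/k$. Integrating over $\Omega$ and using Lemma~\ref{lem:window}(i), we obtain
\[
D_L(\mu,\nu)\le Ck^{-3/2}+\delta\exp(C_Lk\log^{2L-1}k).
\]
Now take $k=\lceil(2C/\eps)^{2/3}\rceil$.
\end{proof}

\paragraph{Fixed dimension and arbitrary depth.} Here the converse holds for all convex test functions.

\begin{proposition}\label{prop:convex}
If $d\ge2$ and $f:\R^d\to\R$ is convex and $1$-Lipschitz, then $|\int f\,d\rho|\le C_d\,\delta^{2/(d+1)}$.
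\end{proposition}

\begin{theorem}\label{thm:fixed}
For all $d\ge2$, $L\ge3$ and $0<\eps\le\eps_0$,
\[
c_d\,\eps^{(d+1)/2}\le\omega_{d,L}(\eps)\le C_d\,\eps^{(d+1)/2}.
\]
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:upper}. For the lower bound, apply Proposition~\ref{prop:convex} to the two convex functions given by Lemma~\ref{lem:structure}.
\end{proof}

\section{Discussion}
\paragraph{What happens on larger domains?} Dilating both distributions by $R$ multiplies each $D_L$ by $R$. On the ball of radius $R$, the optimal two-layer gap is therefore $R\,\omega_{d,L}(\eps/R)$. The distributions in \cite{DE} live at radius of order $\sqrt d$. At that radius, with the path-norm without bias, exponential separation is possible exactly up to three-layer gaps of order $1/d$.

\paragraph{What do the results say about approximation?} By the Hahn--Banach theorem, the uniform distance on $B$ from $F$ to the convex set $M\cN_2$ equals $\frac12\sup_{\mu,\nu}\{\E_\mu F-\E_\nu F-MD_2(\mu,\nu)\}$. Proposition~\ref{prop:converse} thus shows that every $F\in\cN_3$ is uniformly within $\eps$ of a two-layer network of path-norm $\exp(O(\eps^{-2/3}))$, independently of the dimension and the widths. Section~\ref{sec:sep} shows that the exponent is optimal.

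\paragraph{What remains open?} The exponents on the two sides of \eqref{eq:mainb} differ by $5/2$. The difference is absorbed in the factor $e^{O(d)}$ when $\eps\ge e^{-d}$. Theorem~\ref{thm:fixed} removes it for fixed $d$, but we do not track the dependence of $c_d$ on $d$. We also do not know whether the logarithms in Theorem~\ref{thm:depth} are needed for $L\ge4$, or what happens when depth and dimension both grow.

\appendix

\section{Proofs of Section~\ref{sec:frame}}\label{app:frame}
\begin{proof}[Proof of Lemma~\ref{lem:structure}]
All claims are clear for $L=1$, and we proceed by induction. The trace bound is immediate. The Cauchy--Schwarz inequality gives
\[
|F(x)-F(y)|\le\sum_j|w_j|\,|x-y|_{\Sigma_{f_j}}\le|x-y|_{\Sigma_F}.
\]
The differences of two convex $1$-Lipschitz functions form a symmetric convex set that is invariant under adding constants. This set is stable under $\sigma$, because $\sigma(f_1-f_2)=\max\{f_1,f_2\}-f_2$.
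\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
For $|u|\le1$ we have $h(u)=h(-1)+h'(-1)\sigma(u+1)+\int_{-1}^1h''(b)\sigma(u-b)\,db$. This proves \eqref{eq:ridge}, and the choice $h(u)=e^{i|\xi|u}$ gives \eqref{eq:fourier}. For $a\ne0$, consider
\[
f(z)=\frac{e^{-z}}{(1+|\xi|+z)^2}\int e^{(za/|a|+i\xi)\cdot x}\,d\rho(x).
\]
It is holomorphic and bounded on $\operatorname{Re}z\ge0$, because $\rho$ is supported in $B$. By \eqref{eq:fourier}, for real $t$,
\[
|f(it)|\le2\delta\,\frac{(1+|\xi|+|t|)^2}{(1+|\xi|)^2+t^2}\le4\delta.
\]
The Phragm\'en--Lindel\"of principle gives $|f(|a|)|\le4\delta$, which is \eqref{eq:laplace}.
\end{proof}

\section{Proofs of Section~\ref{sec:sep}}\label{app:sep}
\begin{proof}[Proof of Lemma~\ref{lem:heights}]
Let $K(t)=\sum_{|l|<d}(1-|l|/d)e^{ilt}\ge0$ be the Fej\'er kernel. Let $\vartheta^\pm$ have the probability densities $\frac1{2\pi}K(t)(1\mp\cos(2dt))$ on $[-\pi,\pi]$, and put $S^\pm=d\sin\vartheta^\pm$. The difference of the densities is
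\[
-\frac1\pi\sum_{|l|<d}\Big(1-\frac{|l|}d\Big)\cos\big((2d+l)t\big).
\]
All its frequencies exceed $d$, so the moments agree up to order $d$. The integral $\int_{-\pi}^\pi|\sin t|\cos(nt)\,dt$ equals $-4/(n^2-1)$ for even $n$ and vanishes for odd $n$. Pairing $l$ with $-l$ and using the convexity of $n\mapsto n^{-2}$, we get
\[
\E|S^+|-\E|S^-|=\frac{4d}\pi\sum_{\substack{|l|<d\\ l\text{ even}}}\frac{1-|l|/d}{(2d+l)^2-1}\ge\frac1{\pi d}\cdot\frac{K(0)+K(\pi)}2\ge\frac1{2\pi}.
\]
Since $\sigma(u)=(u+|u|)/2$, the claim about $\sigma$ follows. Finally, Taylor's formula bounds the difference of the characteristic functions by $2(d|\tau|)^{d+1}/(d+1)!\le2e^d|\tau|^{d+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vdc}]
The expectation equals $\int_0^1e^{i\psi(v)}dv$ with $\psi(v)=\xi_lav+\xi_dq(av)/d$. The phase is continuous, and it is affine on each of $m$ consecutive intervals of length $1/m$. Its slopes $\psi_j'$ form an arithmetic progression with step $\pm\tau/(2\lambda m)$.

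Put $y=\sqrt{\tau/\lambda}$. The intervals with $|\psi_j'|\le y$ have total length at most $4/y+1/m$. The other intervals form at most two runs, on each of which the numbers $1/\psi_j'$ are monotone, of one sign, and bounded by $1/y$ in modulus. The integral over a run with breakpoints $v_j$ is
\[
\sum_j\frac{e^{i\psi(v_j)}-e^{i\psi(v_{j-1})}}{i\psi_j'},
\]
which is at most $2/y$ in modulus by Abel's inequality. The total is at most $1/m+8/y\le\sqrt\lambda\,(1+8/\sqrt\tau)$.
\end{proof}

\section{Proofs of Section~\ref{sec:opt}}\label{app:opt}
\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $\beta_1\ge\dots\ge\beta_d$ be the eigenvalues of $\Sigma$.

(i) The arithmetic--geometric mean inequality gives $\prod_{i\le k}(1+k\beta_i)\le2^k$, so $\|\gamma\|_\infty\le(\pi s^2)^{-k/2}$. Also $\vol(\Omega)\le4^k(2\pi e/k)^{k/2}$ and $ks^2=\lambda^2$.

(ii) Let $Z$ be standard Gaussian in $V$, so that $\E e^{|Z|^2/4}=2^{k/2}$. The probability is at most
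\[
\mathbb P(2s^2|Z|^2>9)\le2^{k/2}e^{-9k/(8\lambda^2)}\le e^{-k/(2\lambda^2)}\le48\lambda^6/k^3\le48\eta^2.
\]

(iii) In an eigenbasis, $|Y/s+G|_\Sigma^2=\sum_l\alpha_lZ_l^2$ with independent standard normal variables $Z_l$. The coefficients $\alpha_l$ are the numbers $\beta_i/(1+k\beta_i)$ for $i\le k$, and two copies of $\beta_i/2$ for each $i>k$. Thus $\alpha_l\le1/k$ and $\sum_l\alpha_l\le1$. The expectation equals $\prod_l(1-k\alpha_l/2)^{-1/2}\le\prod_le^{k\alpha_l/2}\le e^{k/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:powers}]
Smoothing multiplies the modulus of the integral in \eqref{eq:laplace} by $e^{\eta^2(|a|^2-|\xi|^2)/2}$. Since $(1+|a|+|\xi|)^2\le6\eta^{-2}e^{\eta^2(|a|^2+|\xi|^2)/2}$, we have, uniformly in $\xi$,
\begin{equation}\label{eq:smoothlaplace}
\Big|\int e^{(a+i\xi)\cdot x}\,d\tilde\rho\Big|\le24\,\delta\,\eta^{-2}e^{|a|+\eta^2|a|^2}.
\end{equation}

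\emph{Step 1: reduction to a polynomial times a plane wave.} For $\alpha\in\R$, let
\[
\psi_\alpha(u)=\frac{\sigma(\alpha+u)-\sigma(\alpha)}{1+u^2}.
\]
Then $|\psi_\alpha(u)|\le|u|/(1+u^2)$ and $|\psi_\alpha'(u)|\le3/(1+u^2)$, so $\int(|\psi_\alpha|^2+|\psi_\alpha'|^2)\le5\pi$. Let $\tau$ have the Cauchy density $1/(\pi(1+\tau^2))$. By Fourier inversion and Plancherel's theorem, there is a jointly measurable function $m_\alpha(\tau)$ with
\[
\psi_\alpha(u)=\E_\tau\big[m_\alpha(\tau)e^{i\tau u}\big],\qquad\E_\tau|m_\alpha(\tau)|^2=\frac12\int(|\psi_\alpha|^2+|\psi_\alpha'|^2)\le8.
\]
With $u_j=\theta_j\cdot(x-y)/s$ and $\alpha_j(y)=(\theta_j\cdot y-b_j)/s$, we have
\[
g(x)-g(y)=s\sum_jw_j(1+u_j^2)\,\psi_{\alpha_j(y)}(u_j).
\]
Take independent indices $J_1,\dots,J_n$ with $\mathbb P(J_l=j)=|w_j|$, and independent Cauchy variables $\tau_1,\dots,\tau_n$. Then
\[
(g(x)-g(y))^n=s^n\,\E_{J,\tau}\big[c(y)\,\Pi(x-y)\,e^{i\xi\cdot x}\big],
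\]
where $\xi=s^{-1}\sum_l\tau_l\theta_{J_l}$ and
\[
\Pi(h)=\prod_{l=1}^n\Big(1+\frac{(\theta_{J_l}\cdot h)^2}{s^2}\Big),\qquad c(y)=e^{-i\xi\cdot y}\prod_{l=1}^n\operatorname{sign}(w_{J_l})\,m_{\alpha_{J_l}(y)}(\tau_l).
\]
Note that $\E_\tau|c(y)|^2\le8^n$ for all $J$ and $y$. Put
\[
H_{J,\xi}(y)=\int\gamma(Px-y)\,\Pi(x-y)\,e^{i\xi\cdot x}\,d\tilde\rho(x).
\]
The Cauchy--Schwarz inequality in $(y,\tau)$ gives
\begin{equation}\label{eq:step1}
I_n\le s^n8^{n/2}\vol(\Omega)^{1/2}\ \E_J\sup_{\xi\in\R^d}\|H_{J,\xi}\|_{L^2(V)}.
\end{equation}

\emph{Step 2: the directions outside $V$.} Fix $J$ and $\xi$. Let $R$ be the orthogonal projection onto the span of $Q\theta_{J_1},\dots,Q\theta_{J_n}$, which has dimension at most $n$. Every polynomial $p$ on $V^\perp$ satisfies Bargmann's reproducing formula $p(z)=\E[p(G)e^{\bar G\cdot z}]$. Indeed, each coordinate satisfies $\E[G_1^j\bar G_1^l]=j!$ if $j=l$ and $0$ otherwise. Hence, for $v\in V$,
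\[
\Pi(v+Qx)=\Pi(v+Rx)=\E_G\big[\Pi(v+sG)\,e^{R\bar G\cdot x/s}\big].
\]
Taking $v=Px-y$ and writing $W_G(v)=\gamma(v)\Pi(v+sG)$, we obtain
\[
H_{J,\xi}(y)=\E_G\int W_G(Px-y)\,e^{(i\xi+R\bar G/s)\cdot x}\,d\tilde\rho(x).
\]
As a function of $y\in V$, the inner integral is the convolution of $W_G(-\,\cdot)$ with a finite measure. The Fourier transform of that measure is bounded by \eqref{eq:smoothlaplace} with $a=R\operatorname{Re}G/s$. Plancherel's theorem and the Minkowski and Cauchy--Schwarz inequalities give
\[
\|H_{J,\xi}\|_{L^2(V)}\le24\,\delta\,\eta^{-2}\big(\E e^{2|a|+2\eta^2|a|^2}\big)^{1/2}\big(\E\|W_G\|_{L^2(V)}^2\big)^{1/2}.
\]
If $k=d$, then $a=0$. Otherwise $\lambda=1$, and with $r=|R\operatorname{Re}G|$ we have
\[
2|a|+2\eta^2|a|^2=2\sqrt k\,r+2r^2/k^2\le4k+\tfrac34r^2.
\]
Here $r^2$ is a sum of at most $n$ squares of independent centered normal variables of variance $1/2$, so $\E e^{3r^2/4}\le2^n$. This integrability also justifies the exchange of $\E_G$ with the integral above. Since $\E\|W_G\|_{L^2(V)}^2\le\|\gamma\|_\infty\E|\Pi(Y+sG)|^2$, we conclude that
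\begin{equation}\label{eq:step2}
\|H_{J,\xi}\|_{L^2(V)}\le24\,\delta\,\eta^{-2}e^{2k}2^{n/2}\|\gamma\|_\infty^{1/2}\big(\E|\Pi(Y+sG)|^2\big)^{1/2}.
\end{equation}

\emph{Step 3: averaging over the neurons.} We have
\[
|\Pi(Y+sG)|\le p_J:=\prod_{l=1}^n\big(1+|\theta_{J_l}\cdot(Y/s+G)|^2\big).
\]
This is a nonnegative polynomial of degree at most $2n$ in real Gaussian variables. By hypercontractivity \cite[Theorem 5.10]{Jan}, a Gaussian polynomial of degree $m$ satisfies $\|p\|_4\le3^{m/2}\|p\|_2$. Combined with H\"older's inequality $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, this gives $\|p_J\|_2\le9^n\|p_J\|_1$. Because $\E_J[\theta_{J_l}\theta_{J_l}^\top]=\Sigma$, it follows that
\[
\E_J\|p_J\|_2\le9^n\,\E\big(1+|Y/s+G|_\Sigma^2\big)^n.
\]
The lemma follows from this bound, \eqref{eq:step1}, \eqref{eq:step2} and Lemma~\ref{lem:window}(i), as $\sqrt8\cdot\sqrt2\cdot9=36$.
\end{proof}

\section{Proofs of Section~\ref{sec:deep}}\label{app:deep}
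\begin{proof}[Proof of Lemma~\ref{lem:local}]
We use induction on $L$, and constants may depend on $L$. Put $\Lambda=\log(kN)$. For $L=1$, let $u=F-F(y)$, so that $|u|\le5$ on $B$. Take $p=\sin(\beta u)/\beta$ with $\beta^2=s/(21N)$. Then $|u-p|\le\beta^2|u|^3/6\le s/N$ and $\|p\|_\cA\le4/\beta$.

Assume the lemma for $\cN_L$. Its conclusion passes to the combinations defining $\cN_{L+1}$, by the inequality in the proof of Lemma~\ref{lem:structure}. It thus suffices to treat $\sigma(f)$ for $f\in\cN_L$. We may lose a constant factor in the error, since it is removed by enlarging $N$. Write
\[
u=f-f(y),\qquad h(v)=\sigma(f(y)+v)-\sigma(f(y)),\qquad\varrho(x)=|x-y|_{\Sigma_f}.
\]
The function to be approximated is $h(u)$, and $|h(u)|\le|u|\le\varrho\le5$ on $B$.

\emph{Step 1: one scale.} Fix $r\in[s,10]$ and let $E_r=\{x\in B:\varrho(x)\le2r\}$. Put $J=\lceil\log_2N\rceil$ and $p_0=0$. For $1\le j\le J$, let $p_j$ be the approximant of $u$ given by the induction hypothesis with parameter $2^j$, and set $\Delta_j=p_j-p_{j-1}$. On $E_r$,
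\[
|u-p_j|\le3r2^{-j},\qquad|\Delta_j|\le9r2^{-j},\qquad|p_J|\le5r.
\]
Extend $h$ from $[-5r,5r]$ by reflection to a $1$-Lipschitz function of period $20r$. By Jackson's theorem, it is uniformly within $Cr/N$ of a sum $\sum_{|l|\le N}c_le^{it_lv}$ with $t_l=\pi l/(10r)$ and $|c_l|\le C$. Therefore, on $E_r$,
\[
\Big|h(u)-\sum_{|l|\le N}c_l\prod_{j=1}^Je^{it_l\Delta_j}\Big|\le\frac{Cr}N,\qquad|t_l\Delta_j|\le3N2^{-j}.
\]
Replace each $e^{it_l\Delta_j}$ by its Taylor polynomial of degree $n_j=\lceil C(N2^{-j}+\Lambda)\rceil$. For $C$ large, each factor changes by at most $(kN)^{-4}$ on $E_r$, so the sum changes by at most $Cs/N$. Let $p^{(r)}$ be the real part of the result. Since $\|t_l\Delta_j\|_\cA\le\exp(C2^j\Lambda^{2L-1})$, we have $|h(u)-p^{(r)}|\le Cr/N$ on $E_r$ and
\[
\log\|p^{(r)}\|_\cA\le C\Lambda+C\sum_{j=1}^Jn_j2^j\Lambda^{2L-1}\le M:=CN\Lambda^{2L}.
\]

\emph{Step 2: gluing the scales.} Let $r_i=2^is$ for $0\le i\le i_*$, where $5\le r_{i_*}<10$. Let $b(z)$ be the probability that a binomial variable with parameters $(n,z)$ is at least $n/5$. This polynomial is increasing on $[0,1]$. Hoeffding's inequality gives $b(e^{-4})\le e^{-n/20}$ and $b(e^{-1})\ge1-e^{-n/20}$. Define
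\[
\chi_{-1}=0,\qquad\chi_i=b\big(e^{-\varrho^2/r_i^2}\big)\ \ (0\le i<i_*),\qquad\chi_{i_*}=1,\qquad p=\sum_{i=0}^{i_*}(\chi_i-\chi_{i-1})\,p^{(r_i)}.
\]
The weights $\chi_i-\chi_{i-1}$ are nonnegative and sum to one.

Fix $x\in B$. If $\varrho(x)>2r_i$, or if $i\ge1$ and $\varrho(x)\le r_{i-1}$, the $i$-th weight is at most $e^{-n/20}$. These indices contribute at most $(i_*+1)e^{-n/20}(5+e^M)\le s/N$ to the error, if $n=\lceil CM\rceil$ with $C$ large. Every other index satisfies $x\in E_{r_i}$ and $r_i\le2(s+\varrho(x))$. Hence $|h(u)-p|\le C(s+\varrho)/N$ on $B$.

Finally, $e^{-\varrho^2/r_i^2}$ is a translate of the characteristic function of $N(0,2\Sigma_f/r_i^2)$, so its $\cA$-norm is at most $2+4k$. The binomial formula gives $\|\chi_i\|_\cA\le(5+8k)^n$. Therefore $\log\|p\|_\cA\le CM\Lambda\le CN\Lambda^{2L+1}$, which completes the induction.
\end{proof}

In the rest of this appendix, constants may depend on $d$. Let $f$ be convex and $1$-Lipschitz with $f(0)=0$, and put $\Phi(x)=f(x)+|x|^2/2$. For $0<\eta\le1$, define
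\[
M_\eta(x)=\{h:\Phi(x+h)+\Phi(x-h)-2\Phi(x)\le\eta\}.
\]
These sets are the analogues for functions of the Macbeath regions used in cap coverings of convex bodies \cite{BL}. Each is a symmetric convex body with $\frac\eta3B\subseteq M_\eta(x)\subseteq B$. Let $w_\eta(x)$ be its inradius. The next lemma will control the total cost of a covering by these regions. Its proof uses the gradient map of a logarithmic Laplace transform, a device that appears in \cite{Kla}.

\begin{lemma}\label{lem:count}
$\displaystyle\int_{2B}\frac{dx}{w_\eta(x)\vol M_\eta(x)}\le C\eta^{-(d+1)/2}$.
\end{lemma}
\begin{proof}
The Legendre transform $\Phi^*$ is finite and grows quadratically. Put
\[
\Psi(x)=\eta\log\int e^{(z\cdot x-\Phi^*(z))/\eta}\,dz,\qquad E_x(z)=\Phi(x)+\Phi^*(z)-z\cdot x\ge0.
\]
Let $\pi_x$ be the probability density proportional to $e^{-E_x/\eta}$. Its mean is $\nabla\Psi(x)$ and its covariance is $\eta H(x)$, where $H=\nabla^2\Psi$ is positive definite.

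Fix $x\in2B$ and a subgradient $z_0$ of $\Phi$ at $x$, so that $E_x(z_0)=0$. The convex body $\mathcal S=\{E_x\le\eta\}$ has $z_0$ in its interior. It lies in $5B$, because $z\cdot h\le\eta+\Phi(x+h)-\Phi(x)\le5$ for $z\in\mathcal S$ and $|h|=1$. Let $\Gamma(z)$ be the gauge of $\mathcal S-z_0$ evaluated at $z-z_0$. By convexity, $E_x\ge\eta\Gamma$ outside $\mathcal S$. Consequently
\[
e^{-1}\vol\mathcal S\le\int e^{-E_x/\eta}\le\int(1+\Gamma)\,e^{-E_x/\eta}\le C\vol\mathcal S.
\]
Since $|z|\le5+10\,\Gamma(z)$, this gives $|\nabla\Psi(x)|\le C$. It also shows that $\pi_x\ge c/\vol\mathcal S$ on $\mathcal S$.

By John's theorem, $\mathcal S$ contains an ellipsoid whose dilate by $d$ about its center contains $\mathcal S$. The density $\pi_x$ dominates a constant multiple of the uniform density on that ellipsoid. Comparing variances, we get
\[
\eta\,h^\top H(x)h\ge c\,W(h)^2,\qquad\text{where }W(h)=\max_{z,z'\in\mathcal S}(z-z')\cdot h.
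\]
If $W(h)\le\eta/2$, then
\[
\Phi(x\pm h)-\Phi(x)\mp z_0\cdot h=\sup_z\{\pm(z-z_0)\cdot h-E_x(z)\}\le\sup_z\{\tfrac\eta2\Gamma(z)-E_x(z)\}\le\tfrac\eta2,
\]
so $h\in M_\eta(x)$. Thus $M_\eta(x)$ contains the ellipsoid $\{h:h^\top H(x)h\le c\eta\}$, and
\[
\frac1{w_\eta(x)\vol M_\eta(x)}\le C\eta^{-(d+1)/2}\sqrt{\tr H(x)\,\det H(x)}.
\]
The map $\nabla\Psi$ is injective and bounded by $C$ on $2B$. Hence $\int_{2B}\tr H\le C$ by the divergence theorem, and $\int_{2B}\det H=\vol\nabla\Psi(2B)\le C$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The next lemma uses the standard decomposition of a smooth bump into ridge functions; compare \cite[Lemma 2.1]{Mai}.

\begin{lemma}\label{lem:bump}
Let $\beta$ be smooth and supported in $B$. For every invertible matrix $A$ and every $x_0$,
\[
\Big|\int\beta(A(x-x_0))\,d\rho(x)\Big|\le C\,\|\beta\|_{C^{d+2}}\,\|A\|_{\mathrm{op}}\,\delta.
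\]
\end{lemma}
\begin{proof}
Assume $\|\beta\|_{C^{d+2}}=1$, so that $|\hat\beta(\xi)|+|\nabla\hat\beta(\xi)|\le C(1+|\xi|)^{-d-2}$. Fourier inversion in polar coordinates gives
\[
\beta(z)=\int_{|\theta|=1}h_\theta(\theta\cdot z)\,d\theta,\qquad h_\theta(u)=(2\pi)^{-d}\int_0^\infty t^{d-1}\hat\beta(t\theta)e^{-itu}\,dt.
\]
Then $\|h_\theta'\|_\infty\le C$. The function $\sigma(t)^{d+1}\hat\beta(t\theta)$ and its derivative in $t$ have $L^2(\R)$ norms at most $C$. Hence $\int(1+u^2)|h_\theta''(u)|^2du\le C$, and so $\|h_\theta''\|_{L^1(\R)}\le C$. After a change of scale, \eqref{eq:ridge} gives
\[
\Big|\int h_\theta(\theta\cdot A(x-x_0))\,d\rho\Big|\le\delta\,|A^\top\theta|\,\big(\|h_\theta'\|_\infty+\|h_\theta''\|_{L^1}\big).
\]
Integrating over $\theta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
\emph{Step 1: the regions vary slowly.} The second difference of $\Phi$ is convex in $h$ and vanishes at $h=0$. Hence $M_\eta(x)\subseteq M_{2\eta}(x)\subseteq2M_\eta(x)$. If $\ell$ is a supporting affine function of $f$ at $x$, then
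\begin{equation}\label{eq:support}
0\le f-\ell\le\eta\quad\text{on }x+M_\eta(x),
\end{equation}
because the values of $f-\ell$ at $x\pm h$ are nonnegative and add up to the second difference of $f$. The same statement holds for $\Phi$ and its supporting affine functions.

If $y\in x+\frac12M_\eta(x)$ and $h\in\frac12M_\eta(x)$, it follows that the second difference of $\Phi$ at $y$ with step $h$ is at most $2\eta$. Thus $M_\eta(x)\subseteq4M_\eta(y)$. When $y\in x+\frac18M_\eta(x)$, we can then exchange the roles of $x$ and $y$ to get
\begin{equation}\label{eq:slow}
\tfrac14M_\eta(x)\subseteq M_\eta(y)\subseteq4M_\eta(x).
\end{equation}

\emph{Step 2: partitions of unity.} We use \cite[Theorem 1.4.10]{Hor} in the following form. Suppose that norms $\|\cdot\|_x$ on $\R^d$ satisfy $\|v\|_y\le4\|v\|_x$ for all $v$ whenever $\|y-x\|_x<1$. Then there are points $x_i$ whose cells $\{x:\|x-x_i\|_{x_i}<1\}$ cover $\R^d$ with multiplicity at most $C$, and a smooth nonnegative partition of unity supported in these cells. Its derivatives at $x$, measured in $\|\cdot\|_x$, are bounded in terms of $d$ and their order only.

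By \eqref{eq:slow}, this applies to the norms with unit balls $\frac18M_{\eta_j}(x)$, where $\eta_j=2^{-j}$ and $j\ge0$. Call the resulting points, cells and functions $x_{j,i}$, $K_{j,i}$ and $\varphi_{j,i}$. Let $\ell_{j,i}$ be a supporting affine function of $f$ at $x_{j,i}$. By \eqref{eq:support}, $f_j=\sum_i\varphi_{j,i}\ell_{j,i}$ satisfies $|f-f_j|\le\eta_j$. With $f_{-1}=0$, we have $f_j-f_{j-1}=\sum_ib_{j,i}$, where
\[
b_{0,i}=\varphi_{0,i}\ell_{0,i},\qquad b_{j,i}=\varphi_{j,i}\sum_{i'}\varphi_{j-1,i'}\,(\ell_{j,i}-\ell_{j-1,i'})\quad(j\ge1).
\]
Only the cells that meet $B$ matter. They lie in $2B$, and there are finitely many for each $j$.

\emph{Step 3: the cost of each level.} Let $j\ge1$ and $x\in K_{j,i}\cap K_{j-1,i'}$. By \eqref{eq:support} and \eqref{eq:slow}, the affine function $\ell_{j,i}-\ell_{j-1,i'}$ is bounded by $2\eta_j$ on $x+\frac18M_{\eta_j}(x)$. Its value at $x$ and its slope in the corresponding norm are therefore at most $C\eta_j$. The bodies $M_{\eta_j}(x)$, $M_{\eta_{j-1}}(x)$ and $M_{\eta_j}(x_{j,i})$ agree up to constant dilations. By Leibniz's rule, all derivatives of $b_{j,i}$ of order at most $d+2$ are bounded by $C\eta_j$ in the norm of $M_{\eta_j}(x_{j,i})$. This also holds for $j=0$, since $\ell_{0,i}$ is $1$-Lipschitz and bounded by $C$ on $2B$.

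By John's theorem, there is a matrix $A$ with $d^{-1/2}B\subseteq AM_{\eta_j}(x_{j,i})\subseteq B$. It satisfies $\|A\|_{\mathrm{op}}\le1/w_{\eta_j}(x_{j,i})$. Lemma~\ref{lem:bump} and \eqref{eq:slow} now give
\[
\Big|\int b_{j,i}\,d\rho\Big|\le\frac{C\delta\,\eta_j}{w_{\eta_j}(x_{j,i})}\le C\delta\,\eta_j\int_{K_{j,i}}\frac{dx}{w_{\eta_j}(x)\vol M_{\eta_j}(x)}.
\]
We sum over $i$, using the bounded multiplicity and Lemma~\ref{lem:count}. This yields $|\int(f_j-f_{j-1})\,d\rho|\le C\delta\,\eta_j^{-(d-1)/2}$. Since $d\ge2$, these bounds grow geometrically in $j$. Therefore, for every $J\ge0$,
\[
\Big|\int f\,d\rho\Big|\le2\eta_J+C\delta\,\eta_J^{-(d-1)/2}.
\]
As $\delta\le2$, we can choose $\eta_J$ comparable to $\delta^{2/(d+1)}$, or let $J\to\infty$ if $\delta=0$.
\end{proof}

\end{document}
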